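# What Does Independence of Peers' Types Identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence of peers' types (IPT) says that a unit's potential outcomes are independent of her peers' compliance types given her own. Vazquez-Bare (2023) proposed it as a way to identify direct and spillover effects under two-sided noncompliance. I show that the proposed formula can fail when types are correlated within groups, and I determine what IPT does identify. For outcomes satisfying a rank condition and a generic distribution of types, the compliers' potential outcome distribution with $s$ treated peers in a group of size $N$ is point identified if and only if $N\ge 10$ and $2\le s\le N-3$. With a binary outcome, identification generically fails at every group size. For pairs, I show that conditional independence of the two outcomes, together with two rank conditions, identifies the compliers' effects and the entire joint distribution of types.

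## 1 Introduction

In an encouragement design run on households, classrooms or work teams, one person's offer can change who else takes the treatment, and one person's treatment can change the outcomes of others. When noncompliance goes in both directions, randomizing the offers does not separate these channels. Vazquez-Bare (2023) formalized the problem through an ordered set of compliance types and proposed *independence of peers' types* (IPT) as a remedy. The assumption is attractive because it adds no restriction on take-up and allows similar people to sort into the same group.

His Proposition 6 states that IPT identifies all the compliers' average potential outcomes in groups of any size. He also shows that take-up data do not identify the joint distribution of types. This paper asks how the two statements fit together: what does IPT identify when the dependence among types is unknown?

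I make three contributions. First, I show that Proposition 6 is incorrect as stated. When types are correlated, peers' take-up is informative about a unit's own type, and the formula can report a large spillover effect although the treatment affects nobody. In pairs and triples, no other formula can take its place.

Second, I find the group size at which IPT begins to work. Suppose the outcome distributions of the different types are linearly independent. For a generic distribution of types, the compliers' potential outcome distribution is identified exactly when the group has at least ten members, at least two peers are treated, and at least two are untreated. Identification comes from the same correlation that invalidates the original formula. It fails at every group size if the types happen to be independent but the researcher does not assume so.

Third, I give a remedy for pairs. If the two outcomes are also independent given the types, then under two rank conditions the joint distribution of types is identified. So is every potential outcome distribution that a type can reveal.

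Other approaches to spillovers with noncompliance rule out spillovers on take-up (Kang and Imbens, 2016; DiTraglia et al., 2023), restrict the effect of noncompliers' offers (Imai et al., 2021; Hoshino and Yanagi, 2024), derive bounds (Nibbering and Oosterveen, 2025), or use richer instruments (Wu, 2025). Goff (2024) characterizes identification that leaves outcomes unrestricted, which IPT does not. To my knowledge, the identifying content of IPT under correlated types has not been characterized.

The problem is also one of finite mixtures. Under IPT, peers' take-up acts as an auxiliary variable in the sense of Jiang and Ding (2021). Their Theorem 7 requires identified mixing weights, which are unavailable here. With unknown weights, an excluded variable generally gives only partial identification (Henry et al., 2014), and two conditionally independent measurements generally do not suffice (Hall and Zhou, 2003).

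The proofs draw on several known ideas. Removing types one at a time comes from Imbens and Rubin (1997). Comparisons at a fixed number of offers appear in Hudgens and Halloran (2008) and Imai et al. (2021). Proxies for latent variables are used by Miao et al. (2018) and, with peers as proxies, by Egami and Tchetgen Tchetgen (2024). Establishing generic identification through one nonzero minor follows Allman et al. (2009).

Section 2 gives the model and Section 3 the counterexample. Section 4 contains the main results, Section 5 treats pairs, and Section 6 concludes. Proofs are in the appendices.

## 2 Setup

A group has $N=n+1\ge2$ units. Unit $i$ has a binary assignment $Z_i$, a binary treatment $D_i$ and an outcome $Y_i$. Let $W_i$ be her number of assigned peers and $S_i$ her number of treated peers, which I call her *exposure*. The researcher knows the joint distribution of $(Y_i,D_i,Z_i)_{i\le N}$. Potential treatments are $D_i(z,w)$, and potential outcomes are collected in $\mathbf y_i=(Y_i(d,s))_{d,s}$.

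**Assumption 1 (Instrumental variables model)**

(a) $D_i=D_i(Z_i,W_i)$ and $Y_i=Y_i(D_i,S_i)$.

(b) The assignment vector $\mathbf Z$ has full support on $\{0,1\}^N$ and is independent of the collection of all potential treatments and outcomes.

(c) $D_i(0,0)\le\dots\le D_i(0,n)\le D_i(1,0)\le\dots\le D_i(1,n)$.

(d) The joint distribution of potential treatments and outcomes is invariant to permutations of the units.

Parts (a)–(c) are Assumption 7 of Vazquez-Bare (2023) with full support added. Part (d) is my reading of his requirement that units be identically distributed.

### 2.1 Compliance Types

By part (c), unit $i$ has a type $\xi_i\in\{0,\dots,2N\}$ such that

$$D_i=\mathbb 1(\xi_i\le T_i),\qquad T_i=NZ_i+W_i .$$

| $\xi_i$ | $0$ | $1,\dots,n$ | $N$ | $N+1,\dots,2N-1$ | $2N$ |
|---|---|---|---|---|---|
| Type | always-taker | social compliers | complier | group compliers | never-taker |

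The *saturation* is the number $k$ of assigned units. At saturation $k$, unassigned units have $T_i=k$ and assigned units have $T_i=n+k$. The marginal distribution of types is identified by $\mathbb P[\xi_i\le t]=\mathbb E[D_i\mid T_i=t]$.

**Assumption 2 (IPT)** $\mathbf y_i$ is independent of $(\xi_{i'})_{i'\ne i}$ given $\xi_i$.

### 2.2 Parameters and Notions of Identification

Let $\Pi$ be the joint distribution of types, and let $g^{d,s}_\sigma$ be the distribution of $Y_i(d,s)$ given $\xi_i=\sigma$. The main targets are the compliers' distributions $g^{d,s}_N$. Their means determine the compliers' average direct and spillover effects.

For an assignment $\mathbf z$ and a vector $\mathbf e$ of peers' treatments with $s$ ones, Assumptions 1 and 2 give

$$\mathbb P[Y_i\in\cdot\,,D_i=d,\mathbf D_{(i)}=\mathbf e\mid \mathbf z]=\sum_{\sigma:\ \mathbb 1(\sigma\le T_i)=d}\mathbb P[\xi_i=\sigma,\mathbf D_{(i)}=\mathbf e\mid\mathbf z]\;g^{d,s}_\sigma. \tag{1}$$

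I call the observed measure on the left a *cell*.

A *structure* is a distribution of types and potential outcomes satisfying Assumptions 1 and 2. A parameter is *identified* at a structure if it has the same value in every structure with the same distribution of observables. The following conditions concern only the true structure, not its competitors.

- $\Pi$ is *positive* if every vector of types has positive probability.
- A statement holds for *generic* $\Pi$ if it holds for all positive exchangeable $\Pi$ outside the zero set of a polynomial that does not vanish at all of them. The exceptions have Lebesgue measure zero.
- Outcomes are *rich* if, for each $s$, both $(g^{1,s}_\sigma)_{\sigma<2N}$ and $(g^{0,s}_\sigma)_{\sigma>0}$ are linearly independent families.
- A structure is *interior* if $\Pi$ is positive and, given each vector of types, the potential outcomes have a joint density bounded above and away from zero. The density is relative to a product of copies of some probability measure $\nu$.

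Normal distributions with distinct means are rich. For an outcome with finitely many values, being interior means that all probabilities are positive.

**Remark 1 (Reflection)** Replacing $(z,d,\sigma,s)$ with $(1-z,1-d,2N-\sigma,n-s)$ preserves the model and maps compliers to compliers. Each result for $d=1$ therefore has a counterpart for $d=0$.

## 3 Conditional Means Under Correlated Types

Proposition 6 of Vazquez-Bare (2023) rests on the formula

$$\mathbb E[Y_i\mid D_i=d,S_i=s,Z_i=z,W_i=w]=\mathbb E[Y_i(d,s)\mid D_i(z,w)=d]. \tag{2}$$

This is correct when types are independent across units. In general, however, the event $D_i(z,w)=d$ pools several types, and conditioning on $S_i$ changes their proportions. IPT does not prevent this.

For an example, take pairs in which each of the five types has probability $1/5$. With probability $1/2$ both members receive the same draw, and otherwise they receive independent draws. Let $Y_i(d,s)=\mathbb 1(\xi_i=0)+U_i$, where the $U_i$ are i.i.d. mean-zero errors independent of everything else. Assumptions 1 and 2 hold, and all treatment effects are zero.

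Among treated units with $(Z_i,W_i)=(1,0)$, types $0,1,2$ occur in proportions $7:7:2$ when the peer is treated and $3:3:8$ when she is not. The left side of (2) equals $7/16$ and $3/14$ in the two cases, while the right side equals $1/3$ in both.

Among treated units with $(Z_i,W_i)=(0,1)$, the mean is $1/2$ at either exposure. Solving (2) for the compliers' means gives $5/16$ for $Y_i(1,1)$ and $-5/14$ for $Y_i(1,0)$. The formula thus reports a spillover effect of $75/112$.

If a positive $\Pi$ were known, (1) would be a triangular system that determines the outcome distributions. The question is whether the outcomes reveal enough about $\Pi$.

## 4 Identification Under Independence of Peers' Types

The first result lists cases in which they do not.

**Theorem 1 (Failure of identification)** *Consider an interior structure and an exposure $s$ with $g_0^{1,s}\ne g_1^{1,s}$. Then $g_N^{1,s}$ is not identified in each of the following cases:*

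*(a) $N\le3$ or $s\in\{0,n\}$;*

*(b) the types are independent across units;*

*(c) $\Pi$ is generic, and $N\le9$ or $s\in\{1,n-1\}$.*

*In each case, for every $\eta$ near zero, there is an observationally equivalent structure in which $g_N^{1,s}$ becomes $g_N^{1,s}+\eta(g_0^{1,s}-g_1^{1,s})$ and every $g_N^{0,s'}$ is unchanged.*

In particular, the compliers' average direct effect at $s$ is not identified if types $0$ and $1$ have different means of $Y_i(1,s)$. Case (b) shows that independence of types must be assumed in order to be useful. Data generated by independent types are also compatible with slightly dependent types and different effects.

The next result covers the group sizes and exposures that cases (a) and (c) leave open.

**Theorem 2 (Identification in groups of ten or more)** *Let $N\ge10$. For generic $\Pi$ and all rich outcomes, $g^{d,s}_\sigma$ is identified for $d\in\{0,1\}$, $2\le s\le N-3$ and $3\le\sigma\le2N-3$.*

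This identifies the average direct effects at these exposures, and the average spillover effects between any two of them, for compliers and most other types. Theorems 1 and 2 together with Remark 1 give the following characterization.

**Corollary 1 (Exact threshold)** *For generic $\Pi$, at every interior structure with rich outcomes, $g_N^{d,s}$ is identified if and only if*

$$N\ge10\quad\text{and}\quad 2\le s\le N-3 .$$

To see where identification comes from, exchange the assignments of unit $i$ and one peer. The saturation does not change, so the other $n-1$ units behave as before. The joint distribution of $\xi_i$ and their take-up is therefore the same under both assignments. Through (1), any candidate for the outcome distributions implies a value for this joint distribution under each assignment, and the two values must agree.

These restrictions can be written as linear equations in the candidate's errors. When $j-1$ of the other units are treated, there are $j(N-j)$ equations. They involve exposures $j-1$ and $j$, with $2N-2$ unknowns at each. For exposures $2$ through $N-3$, this gives 76 equations in 80 unknowns when $N=9$, and 115 equations in 108 unknowns when $N=10$.

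Counting only suggests the threshold. The proofs establish the required ranks. They also show that, in the negative cases, nothing else in the data restores identification, including the joint distribution of all $N$ outcomes.

### 4.1 Outcomes With Few Values

Richness requires at least $2N$ outcome values. A number proportional to $N$ is necessary.

**Proposition 1 (Coarse outcomes)** *Suppose the outcome takes $L$ values, where $2\le L\le N/2$. For $(\Pi,g)$ outside the zero set of a nontrivial polynomial, no $g_N^{d,s}$ is identified at an interior structure. Its identified set contains all nearby distributions on the $L$ values.*

With Theorem 1(a), this shows that identification generically fails at every group size for a binary outcome such as voter turnout.

## 5 Pairs With Conditionally Independent Outcomes

IPT restricts each unit's outcomes separately. The next assumption adds a joint restriction.

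**Assumption 3 (Conditional independence)** $N=2$, and $Y_1(1,1)$ and $Y_2(1,1)$ are independent given $(\xi_1,\xi_2)$.

Write $\pi_{\sigma\sigma'}=\mathbb P[\xi_1=\sigma,\xi_2=\sigma']$.

**Theorem 3 (Identification in pairs)** *Maintain Assumptions 1–3. Suppose that $\Pi$ is positive, that $g_0^{1,1},\dots,g_3^{1,1}$ are linearly independent, and that*

$$\pi_{02}\pi_{13}\ne\pi_{03}\pi_{12}. \tag{3}$$

*Then $\Pi$ is identified. So are $g^{1,s}_\sigma$ for $\sigma\le3$ and $g^{0,s}_\sigma$ for $\sigma\ge1$, for $s=0,1$.*

Condition (3) asks that one odds ratio differ from one. It holds, for example, when types arise by cutting a nondegenerate bivariate normal index with nonzero correlation into intervals. Assumption 3 is substantive, since it excludes common outcome shocks beyond those captured by the types.

## 6 Conclusion

IPT does not justify formula (2), and in groups of fewer than ten units it generically identifies none of the compliers' potential outcome distributions. From ten units on, with rich outcomes, correlation among types identifies them at all but four exposures. In pairs, a researcher can instead assume independent types, which validates (2), or conditionally independent outcomes, which leads to Theorem 3.

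These results concern identification only, and estimation is likely to be difficult when types are nearly independent. The threshold is for exchangeable units without covariates. For $N\ge10$ and $2\le s\le N-3$, I do not settle outcomes that take more than $N/2$ values but are not rich.

## Appendix A: Auxiliary Results

Tildes denote objects in a competing structure. The lemmas below are proved in Appendix C.

**Lemma 1 (Nested spans)** *Let $\Pi$ be positive and $(g^{1,s}_\sigma)_{\sigma<2N}$ linearly independent. In any observationally equivalent structure, $\tilde g^{1,s}_0,\dots,\tilde g^{1,s}_t$ is a basis of the span of $g^{1,s}_0,\dots,g^{1,s}_t$, for every $t<2N$.*

**Lemma 2 (Matching the cells is enough)** *Fix an interior structure. Let $\tilde\Pi$ be an exchangeable distribution and $\tilde g^{d,s}_\sigma$ be probability densities, all sufficiently close to the true ones in the supremum norm. If they reproduce every cell (1), they belong to an observationally equivalent structure.*

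### A.1 Polynomial Notation

An exchangeable signed measure $\Pi$ on type vectors defines a linear functional on polynomials of degree at most $N$ in indeterminates $F_0,\dots,F_{2N-1}$, through

$$\Pi[F_{t_1}\cdots F_{t_r}]=\Pi(\xi_1\le t_1,\dots,\xi_r\le t_r).$$

Every linear functional arises in this way, because the distribution function of a signed measure on a finite grid is unrestricted. Put $p_\sigma=F_\sigma-F_{\sigma-1}$, with $F_{-1}=0$ and $F_{2N}=1$.

For a saturation $1\le k\le n$, write $v=F_k$ and $u=F_{n+k}$. For all $a,b$ that make the exponents nonnegative, define

$$
\begin{aligned}
B_{ab}&=v^a(1-v)^{n-k-a}u^b(1-u)^{k-1-b}, & B^*_{ab}&=(u-v)B_{ab},\\
B^1_{ab}&=v^a(1-v)^{n-k+1-a}u^b(1-u)^{k-1-b}, & B^0_{ab}&=v^a(1-v)^{n-k-a}u^b(1-u)^{k-b}.
\end{aligned}
$$

Each of the four families is linearly independent, and

$$B_{ab}=B^1_{ab}+B^1_{a+1,b}=B^0_{ab}+B^0_{a,b+1}. \tag{4}$$

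For $\bullet\in\{0,1,*\}$, let $A^\bullet_{k\sigma}(a,b)=\Pi[p_\sigma B^\bullet_{ab}]$. Then $A^z_{k\sigma}(a,b)$ is the weight of type $\sigma$ in (1) when $Z_i=z$, the saturation is $k$, and $\mathbf e$ has $a$ treated unassigned peers and $b$ treated assigned peers.

**Lemma 3 (Free coefficients)** *For each $1\le k\le n$ and $1\le\sigma\le2n$, choose one $\bullet\in\{0,1,*\}$. Consider the coefficients $A^\bullet_{k\sigma}(a,b)$ for which $B^\bullet_{ab}$ vanishes to order at least two at $v=u=0$. Any values for these coefficients are attained simultaneously by some exchangeable signed measure. The same holds with $v=u=1$ in place of $v=u=0$.*

### A.2 A Linear System

Fix $\tau\in\{0,\dots,n\}$. The unknowns are $\beta_s(\sigma)$ for $0\le s\le n$ and $1\le\sigma\le2n$. For $1\le k\le n$, $0\le a\le n-k$ and $0\le b\le k-1$, put $j=a+b+1$ and impose

$$
\begin{aligned}
0={}&\sum_{\max(k,\tau)<\sigma\le n+k}\{A^1_{k\sigma}(a,b)\beta_{j-1}(\sigma)+A^1_{k\sigma}(a+1,b)\beta_j(\sigma)\}\\
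&-\sum_{k<\sigma\le\tau}\{A^0_{k\sigma}(a,b)\beta_{j-1}(\sigma)+A^0_{k\sigma}(a,b+1)\beta_j(\sigma)\}\\
&+\sum_{\tau<\sigma\le k}A^*_{k\sigma}(a,b)\{\beta_{j-1}(\sigma)-\beta_j(\sigma)\}.
\end{aligned}\tag{5}
$$

*Link $j$* is the set of equations with a given $j$, and *block $(k,j)$* is the set with given $k$ and $j$. A block has $\min(k,N-k,j,N-j)$ equations, indexed by consecutive values of $b$.

**Lemma 4 (Central links)** *For generic $\Pi$:*

*(a) If $N\ge10$, then for every $\tau$, every solution of (5) has $\beta_s(\sigma)=0$ for $2\le s\le N-3$ and $3\le\sigma\le2N-3$.*

*(b) If $N\le9$, $\tau=0$ and $2\le s\le N-3$, then links $3,\dots,N-3$ have a solution with $\beta_s(N)=1$.*

Call link $j$ *solvable at* $s\in\{j-1,j\}$ if it can be satisfied by choosing $\beta_s$, for any prescribed value of $\beta_s(N)$ and any values of the unknowns at the other exposure.

**Lemma 5 (Other links)** *Let $\tau=0$ and let $\Pi$ be positive.*

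*(a) Link $1$ is solvable at $0$, and link $n$ is solvable at $n$.*

*(b) If types are independent, every link is solvable at both of its exposures.*

*(c) If $N\ge4$ and $\Pi$ is generic, link $2$ is solvable at $1$, and link $n-1$ is solvable at $n-1$.*

## Appendix B: Proofs of Main Results

### B.1 Proof of Theorem 1

**Step 1: a solution of the linear system.** I construct a solution of (5) with $\tau=0$ and $\beta_s(N)=1$ that also satisfies

$$\sum_{\sigma=1}^t\sum_{r=0}^n\beta_r(\sigma)\,\mathbb P[\xi_i=\sigma,S_i=r\mid T_i=t]=0,\qquad t=1,\dots,2n. \tag{6}$$

Given $\beta_1,\dots,\beta_n$, system (6) is triangular in $\beta_0$ with positive diagonal, so it has a solution. Now sum (5) over $(a,b)$ with weights $\binom{n-k}{a}\binom{k-1}{b}$. The result is the left side of (6) at $t=n+k$ minus its value at $t=k$. Link 1 has one equation for each $k$, so it follows from (6) and links $2,\dots,n$.

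For $s\ge1$, it therefore suffices to solve links $2,\dots,n$ with $\beta_s(N)=1$. Lemmas 4 and 5 do this in each case.

- If $s=n$, set $\beta_1=\dots=\beta_{n-1}=0$ and solve link $n$ at $n$. When $n=1$ there is nothing to solve.
- If $N=3$ and $s=1$, choose $\beta_1$ and solve link $2$ at $2$.
- If types are independent, choose $\beta_s$ and solve the links outward from $s$.
- If $N\ge4$ and $s=1$ or $s=n-1$, set the other vectors among $\beta_1,\dots,\beta_{n-1}$ to zero. Solve link $2$ at $1$ or link $n-1$ at $n-1$, respectively, and then link $n$ at $n$.
- If $N\le9$ and $2\le s\le N-3$, take $\beta_2,\dots,\beta_{n-2}$ from Lemma 4(b). Then solve link $2$ at $1$, link $n-1$ at $n-1$, and link $n$ at $n$.

For $s=0$, use the first construction with the roles of exposures $0$ and $n$ exchanged.

**Step 2: a new distribution of types.** For $1\le k\le n$, define a linear functional $X_k$ by

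$$X_k[B^z_{ab}]=\sum_{\sigma=1}^{k+zn}\beta_{a+b}(\sigma)A^z_{k\sigma}(a,b),\qquad z=0,1 .$$

The spans of the families $B^0$ and $B^1$ are each spanned by monomials in $(v,u)$, and their intersection is the span of the $B_{ab}$. By (4) and (5), the two definitions agree on this intersection, so $X_k$ is well defined on the sum of the spans. By (6), $X_k[1]=0$.

Define an exchangeable signed measure $\Delta$ by setting $\Delta[F_0m]=X_k[m]$ for each $k$ and each nonconstant monomial $m$ in the domain of $X_k$. Set $\Delta$ to zero on all other monomials. Different saturations use different indeterminates, so these prescriptions do not conflict.

For small $\epsilon$, $\tilde\Pi=\Pi+\epsilon\Delta$ is a positive distribution. Take-up probabilities correspond to polynomials either in $F_0$ alone or without $F_0$, so they are unchanged. At saturations $1,\dots,n$, the weight $A^z_{k0}(a,b)$ rises by $\epsilon X_k[B^z_{ab}]$ and $A^z_{k1}(a,b)$ falls by the same amount. The other weights are unchanged.

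**Step 3: new outcome distributions.** For every exposure $r$, set

$$h_r=\frac{g^{1,r}_0-g^{1,r}_1}{1-\epsilon\beta_r(1)},\qquad \tilde g^{1,r}_\sigma=g^{1,r}_\sigma-\epsilon\beta_r(\sigma)h_r\quad(1\le\sigma\le2n).$$

Keep $g^{1,r}_0$, and keep $g^{0,r}_\sigma$ for $\sigma\ge2$. Then $\tilde g^{1,r}_0-\tilde g^{1,r}_1=h_r$. At saturations $1,\dots,n$, a cell with $D_i=1$ changes by

$$-\epsilon X_k[B^z_{ab}]\,h_r+\epsilon X_k[B^z_{ab}]\,(\tilde g^{1,r}_0-\tilde g^{1,r}_1)=0,\qquad r=a+b.$$

Cells with $D_i=0$ at these saturations contain only types $\sigma\ge2$ and do not change. The treated cells at saturation $0$ contain only always-takers, and the untreated cells at saturation $N$ contain only never-takers, so these do not change either.

Up to relabeling the peers, two cells remain for each $r$: the untreated cell at saturation $0$ and the treated cell at saturation $N$. They are the only cells that contain $g^{0,r}_1$ and $g^{1,r}_{2N-1}$, respectively. Define $\tilde g^{0,r}_1$ and $\tilde g^{1,r}_{2N-1}$ by solving (1) in these cells. The solutions have mass one because take-up probabilities are unchanged.

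All the new densities converge uniformly to the true ones as $\epsilon\to0$, so Lemma 2 applies. The claim follows with $\eta=-\epsilon/(1-\epsilon\beta_s(1))$. $\square$

### B.2 Proof of Theorem 2

Take any observationally equivalent structure. By Lemma 1 and its reflection, for each $(d,s)$ the true and competing distributions of the $2N$ types that can receive treatment $d$ are two bases of one space. Write

$$g^{d,s}_\sigma=\sum_{\sigma'}c_{\sigma'}\,\tilde g^{d,s}_{\sigma'}.$$

The coefficients sum to one. They are supported on $\sigma'\le\sigma$ if $d=1$ and on $\sigma'\ge\sigma$ if $d=0$.

Fix $\tau\le n$. Define linear functionals by $\ell^{d,s}(g^{d,s}_\sigma)=\tilde\ell^{d,s}(\tilde g^{d,s}_\sigma)=\mathbb 1(\sigma\le\tau)$, and put

$$\gamma^{d,s}(\sigma)=(\tilde\ell^{d,s}-\ell^{d,s})(g^{d,s}_\sigma)=\sum_{\sigma'\le\tau}c_{\sigma'}-\mathbb 1(\sigma\le\tau).$$

By the support property, this vanishes unless $d=\mathbb 1(\sigma>\tau)$. Let $\beta_s(\sigma)$ be its value at that $d$.

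Consider two assignments with saturation $k$ that agree except at unit $i$ and one peer $i'$, with $(Z_i,Z_{i'})=(1,0)$ in the first and $(0,1)$ in the second. Fix a take-up vector for the other $n-1$ units, with $a$ treated unassigned units and $b$ treated assigned units. This vector corresponds to the same event $\mathcal E$ about their types under both assignments.

Apply $\ell^{d,s}$ to the cells with this take-up vector, and sum over the treatments of $i$ and $i'$. By (1), the result under either assignment is $\Pi(\xi_i\le\tau,\mathcal E)$. Applying $\tilde\ell^{d,s}$ to the same observed cells gives $\tilde\Pi(\xi_i\le\tau,\mathcal E)$ under either assignment. Hence $\mathbb E[\gamma^{D_i,S_i}(\xi_i)\mathbb 1_{\mathcal E}]$, computed in the true structure, is the same under both.

Split this equality according to $\xi_i=\sigma$.

- Types $\sigma\le\min(k,\tau)$ and $\sigma>n+k$ contribute zero.
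- Types $\max(k,\tau)<\sigma\le n+k$ contribute only when $i$ is assigned.
- Types $k<\sigma\le\tau$ contribute only when $i$ is unassigned.
- Types $\tau<\sigma\le k$ contribute under both assignments. These contributions cancel unless $k<\xi_{i'}\le n+k$.

The resulting equation is (5).

Let $2\le s\le N-3$ and $3\le\sigma\le2N-3$. Lemma 4(a) gives $\gamma^{d,s}(\sigma)=0$ for both $d$ and every $\tau\le n$. Thus $c_{\sigma'}=\mathbb 1(\sigma'=\sigma)$ for $\sigma'<N$. The reflected argument gives the same equality for $\sigma'>N$. Since the coefficients sum to one, it holds for $\sigma'=N$ as well. Therefore $\tilde g^{d,s}_\sigma=g^{d,s}_\sigma$. $\square$

### B.3 Proof of Proposition 1

By reflection, take $d=1$. For $1\le k\le n$ and $k<t<n+k$, let $X_k^t$ be any functional on the span of the $B^0_{ab}$ and $B^1_{ab}$ that vanishes on affine polynomials. Set $\Delta[F_tm]=X^t_k[m]$ for the monomials $m$ of degree at least two in that span, and set $\Delta$ to zero on all other monomials.

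Each $F_tm$ has degree at least two in $(F_k,F_{n+k})$, so it enters the weights in (1) only at saturation $k$. Adding $\Delta$ to $\Pi$ preserves take-up probabilities and all cells with $D_i\ne Z_i$. It changes a cell with $D_i=Z_i=z$ at saturation $k$ by

$$\sum_{k<t<n+k}X^t_k[B^z_{ab}]\,(g_t^{z,a+b}-g_{t+1}^{z,a+b}). \tag{7}$$

Also allow $g^{1,r}_\sigma$ to vary for $\sigma\ge N$, and $g^{0,r}_\sigma$ for $\sigma\le N$. These distributions too enter only cells with $D_i=Z_i$.

Consider the map from all these perturbations to $g^{1,s}_N$ and the cells with $D_i=Z_i$, counting cells that differ only by labels once. All masses are held fixed. I claim that its derivative at zero is onto for some $(\Pi,g)$.

Take independent types and distributions $g^{d,r}_\sigma=g^d_\sigma$ that do not depend on $r$. Since $n-1\ge2(L-1)$, they can be chosen so that, for each $k$, the vectors $(g^1_t-g^1_{t+1},\,g^0_t-g^0_{t+1})$ with $k<t<n+k$ span all pairs of measures with mass zero. View a change in the cells at $(k,z)$ as a measure-valued functional on the span of the $B^z_{ab}$. Then (7) produces every pair of changes that vanish on affine polynomials.

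It remains to control the values on affine polynomials. For $z=1$, proceed in increasing order of $k$ and use the distributions $g^{1,r}_{n+k}$, which do not enter lower saturations. Changing $g^{1,r}_{n+k}$ moves the values on $(1,v,u)$ in the direction $(1,x_r,y_r)$. Here $x_r$ and $y_r$ are the take-up probabilities of an unassigned and an assigned peer given $S_i=r$.

- For $2\le k\le n$, the exposures $r=0,n,1$ give $(1,0,0)$, $(1,1,1)$ and a vector with $x_1<y_1$. These span $\mathbb R^3$.
- For $k=1$, $u$ is absent and the direction is $(1,r/n)$. Two exposures other than $s$ suffice, so $g^{1,s}_N$ remains free.
- At saturation $N$, the distributions $g^{1,r}_{2N-1}$ control the cells directly.

The case $z=0$ follows by reflection, which proves the claim.

The entries of the derivative are polynomial in $(\Pi,g)$, so it is onto outside the zero set of a nontrivial polynomial. There the submersion theorem gives small perturbations that keep every cell fixed and move $g^{1,s}_N$ to any nearby distribution. Lemma 2 completes the proof. $\square$

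### B.4 Proof of Theorem 3

I use the following fact about a subspace $U$ and nonnegative measures $y\notin U$ and $\tilde y$:

$$y\otimes y-\tilde y\otimes\tilde y\in U\otimes U\quad\Longrightarrow\quad\tilde y=y. \tag{8}$$

To prove it, take a linear functional $\ell$ that vanishes on $U$ and has $\ell(y)=1$. Applying it to the second factor gives $y=\ell(\tilde y)\tilde y$. Hence $\ell(\tilde y)^2=1$, and nonnegativity fixes the sign.

Write $g_\sigma=g^{1,1}_\sigma$ and $V_t=\operatorname{span}(g_0,\dots,g_t)$. By Lemma 1, each $V_t$ is identified, and so is $g_0$. Put

$$M_{tt'}=\sum_{\sigma\le t,\ \sigma'\le t'}\pi_{\sigma\sigma'}\,g_\sigma\otimes g_{\sigma'}.$$

Under Assumptions 1–3, the observed measures of $(Y_1,Y_2)$ on the event $D_1=D_2=1$ at the four assignments are $M_{00}$, $M_{12}$, $M_{21}$ and $M_{33}$. Define

$$h=\pi_{02}g_0+\pi_{12}g_1,\qquad x=\frac{\pi_{03}g_0+\pi_{13}g_1+\pi_{23}g_2}{\sqrt{\pi_{33}}},\qquad y=x+\sqrt{\pi_{33}}\,g_3 .$$

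Then

$$
\begin{aligned}
M_{12}-M_{21}&=h\otimes g_2-g_2\otimes h,\\
M_{33}-M_{12}&=y\otimes y+R,\qquad R=g_2\otimes(h+\pi_{22}g_2)-x\otimes x .
\end{aligned}
$$

Any competitor has $\tilde\pi_{33}>0$, because $M_{33}$ remains nonzero when both factors are taken modulo $V_2$. It therefore satisfies the same identities. By (8) with $U=V_2$, both $y$ and $R$ are identified.

By (3), the measures $g_2,h,x$ are linearly independent. Viewed as matrices, $M_{12}-M_{21}$ and $R$ thus have rank two, with column spaces $\operatorname{span}(g_2,h)$ and $\operatorname{span}(g_2,x)$. By dimension, these equal $\operatorname{span}(\tilde g_2,\tilde h)$ and $\operatorname{span}(\tilde g_2,\tilde x)$. Their intersection is the line through $g_2$, so $\tilde g_2=g_2$.

The first identity now makes $h-\tilde h$ a multiple of $g_2$. It also lies in $V_1$, so it is zero. Applying (8) to $R-g_2\otimes h$ with $U=\operatorname{span}(g_2)$ identifies $x$. Normalizing $y-x$ then identifies $g_3$.

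Next, $M_{11}=M_{12}-h\otimes g_2$ is identified, and reducing it modulo $V_0$ shows that $\tilde\pi_{11}>0$. With $x'=\pi_{01}g_0/\sqrt{\pi_{11}}$ and $y'=x'+\sqrt{\pi_{11}}\,g_1$,

$$M_{11}-M_{00}=y'\otimes y'-x'\otimes x'.$$

Using (8) with $U=V_0$ and then with $U=\{0\}$ identifies $y'$ and $x'$, and hence $g_1$.

With all four $g_\sigma$ known, $M_{33}$ gives $\pi_{\sigma\sigma'}$ for $\sigma,\sigma'\le3$. The marginal distribution of types gives the rest of $\Pi$. The triangular systems (1) then give the remaining outcome distributions. $\square$

## Appendix C: Proofs of Auxiliary Results

### C.1 Proof of Lemma 1

For each $t$, choose a cell $\mu_t$ with $T_i=t$, $D_i=1$ and $S_i=s$. By (1) and positivity, $\mu_0,\dots,\mu_t$ is an invertible triangular transformation of $g^{1,s}_0,\dots,g^{1,s}_t$. These $t+1$ linearly independent measures also lie in the span of the $t+1$ measures $\tilde g^{1,s}_0,\dots,\tilde g^{1,s}_t$. The two spans therefore coincide. $\square$

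### C.2 Proof of Lemma 2

Let $f(\mathbf y\mid\boldsymbol\xi)$ be the density of all potential outcomes given the types, and let $G_\sigma$ be the density of $\mathbf y_i$ given $\xi_i=\sigma$. Define

$$\tilde G_\sigma(\mathbf y_i)=G_\sigma(\mathbf y_i)+\sum_{d,s}(\tilde g^{d,s}_\sigma-g^{d,s}_\sigma)(y_i(d,s)).$$

Its marginals are the $\tilde g^{d,s}_\sigma$. With $\delta=\tilde\Pi-\Pi$, define $\tilde f$ by

$$\tilde\Pi(\boldsymbol\xi)\tilde f(\mathbf y\mid\boldsymbol\xi)=\Pi(\boldsymbol\xi)f(\mathbf y\mid\boldsymbol\xi)-n\,\delta(\boldsymbol\xi)+\sum_{i=1}^N\{\tilde\Pi(\boldsymbol\xi)\tilde G_{\xi_i}(\mathbf y_i)-\Pi(\boldsymbol\xi)G_{\xi_i}(\mathbf y_i)\}.$$

This is exchangeable, and it is positive for small perturbations. Integrating out all units but $i$ leaves $\tilde\Pi(\boldsymbol\xi)\tilde G_{\xi_i}(\mathbf y_i)$. So $\tilde f$ is a density and IPT holds.

Fix an assignment and a treatment vector. Sum the display over the compatible type vectors, and integrate out the unobserved potential outcomes. The term in $\delta$ vanishes because take-up probabilities agree. Each term in braces vanishes because the cells agree. The joint distribution of observables is therefore unchanged. $\square$

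### C.3 Proof of Lemma 3

It suffices to show that the corresponding polynomials $p_\sigma B^\bullet_{ab}$ are linearly independent. Suppose

$$\sum_{k=1}^n\sum_{\sigma=1}^{2n}p_\sigma\,m_{k\sigma}(F_k,F_{n+k})=0,$$

where no $m_{k\sigma}$ has a term of degree below two. Every monomial in the $k$th inner sum has degree at least two in $(F_k,F_{n+k})$ and at most one in all other indeterminates. Different inner sums share no monomial, so each vanishes.

Fix $k$ and put $m_{k0}=m_{k,2n+1}=0$. For $t\notin\{k,n+k\}$, the coefficient of $F_t$ gives $m_{kt}=m_{k,t+1}$. Hence $m_{k\sigma}$ equals a common polynomial $m$ for $k<\sigma\le n+k$ and is zero otherwise. The inner sum is then $(u-v)m$, so $m=0$. Linear independence of each family finishes the argument.

For $v=u=1$, use the indeterminates $1-F_t$. $\square$

### C.4 Proof of Lemma 4

Part (b) is vacuous or trivial for $N\le5$, so let $N\ge6$. Only links $3,\dots,N-3$, and hence exposures $2,\dots,N-3$, are used. By Lemma 3, all their coefficients can be chosen freely.

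Minors of the coefficient matrix are homogeneous polynomials in $\Pi$. A minor that is nonzero at one exchangeable signed measure is therefore nonzero for generic $\Pi$. It is enough to exhibit one choice of coefficients with the required rank.

**Choice of coefficients.** In each block, let $\mathbf v_\rho$ be the vector with entries $\rho^b$. If the block has $m$ equations, then $\mathbf v_1,\dots,\mathbf v_m$ is a basis, by the Vandermonde determinant.

Start with all coefficients equal to zero. For $k<\sigma\le n+k$, *placing $\beta_s(\sigma)$ on track $(k,\rho)$* means adding $\rho^b$ to $A^z_{k\sigma}(a,b)$ whenever $a+b=s$, where $z=\mathbb 1(\sigma>\tau)$. This adds a nonzero multiple of $\beta_s(\sigma)\mathbf v_\rho$ to each of the blocks $(k,s)$ and $(k,s+1)$.

*Placing type $\sigma$* on a track means placing all of $\beta_2(\sigma),\dots,\beta_{N-3}(\sigma)$ on it. If $\sigma\le k$, it means instead setting $A^*_{k\sigma}(a,b)=\rho^b$. When $\sigma>\tau$, this adds $\{\beta_{j-1}(\sigma)-\beta_j(\sigma)\}\mathbf v_\rho$ to each block $(k,j)$.

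Use the following single-type tracks.

| Track | Type |
|---|---|
| $(k,1)$ for $2\le k\le N-3$ | $k+1$ |
| $(k,2)$ for $3\le k\le N-2$ | $n+k$ |
| $(k,3)$ for $k=3,4,5,6,7$, when $k\le N-3$ | $N,\ N-1,\ N+1,\ 2,\ 1$, respectively |
| $(1,1)$ and $(n,1)$, in part (b) only | $1$ and $2n$, respectively |

Use also the following mixed tracks.

| Track | Unknowns |
|---|---|
| $(2,2)$ | $\beta_j(j)$ for $3\le j\le N-3$ |
| $(N-2,1)$ | $\beta_j(N+j)$ for $3\le j\le N-3$ |
| $(4,4)$ | $\beta_j(N+j-6)$ for $4\le j\le\min(6,N-4)$ |
| $(5,4)$, when $N\ge9$ | $\beta_j(N+j-3)$ for $j=4,5$ |

No type occurs twice within either table. A single-type track contributes to block $(k,j)$ a combination of $\beta_{j-1}(\sigma)$ and $\beta_j(\sigma)$ with two nonzero coefficients. Over its listed values of $j$, a mixed track contributes a triangular system with nonzero diagonal.

**Part (a).** Keep only saturations $2\le k\le N-2$. For any $\Pi$, these equations involve only the $\beta_s(\sigma)$ with $3\le\sigma\le2N-3$, and the differences $\beta_{j-1}(\sigma)-\beta_j(\sigma)$ with $\tau<\sigma\le2$. I show that the chosen coefficients force all these quantities to vanish.

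Since $N\ge10$, blocks $(4,4)$, $(4,5)$, $(4,6)$, $(5,4)$ and $(5,5)$ each have at least four equations. Their $\mathbf v_4$-coordinates force the five unknowns on the tracks with $\rho=4$ to be zero.

Every remaining contribution has $\rho\le\min(3,k,N-k)$. The corresponding vectors $\mathbf v_\rho$ are linearly independent in each block, so each track's contribution vanishes separately. In particular, the unknowns on the other two mixed tracks are zero.

The four mixed tracks contain one unknown for every type $3,\dots,2N-3$. Each of these types also has a single-type track, which carries its zero to all exposures $2,\dots,N-3$. Tracks $(6,3)$ and $(7,3)$ force the differences for types $2$ and $1$ to vanish whenever they appear. The matrix thus has full column rank in the listed quantities, and the same holds for generic $\Pi$.

**Part (b).** Keep all saturations and append an equation prescribing $\beta_s(N)$. I show that the system can be solved for every right-hand side.

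Since $N\le9$, blocks have at most four equations. The only blocks with four are $(4,4)$ when $N=8$, and those with $k,j\in\{4,5\}$ when $N=9$. Solve their $\mathbf v_4$-coordinates using the tracks with $\rho=4$, and move all contributions of those tracks to the right-hand side.

The remaining coordinates correspond to tracks $(k,\rho)$ with $\rho\le\min(3,k,N-k)$, each of which appears in the tables. Solve the two remaining mixed tracks. At this point at most one unknown of each type has been fixed. None of type $N$ has been fixed, because $\beta_6(N)$ lies on a mixed track only when $N\ge10$.

Give $\beta_s(N)$ its prescribed value. Each single-type track is now a two-term recursion with at most one prescribed value, so it can be solved in both directions. The augmented matrix has full row rank, and the same holds for generic $\Pi$. $\square$

### C.5 Proof of Lemma 5

Links $1$ and $n$ have one equation for each $k$. Under independent types this is effectively true of every link, because the equations in a block coincide after division by $\Pi[B_{ab}]$.

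In these cases, equation $k$ has a nonzero coefficient on $\beta_s(\sigma)$ exactly when $\sigma\le n+k$. Fix $\beta_s(2),\dots,\beta_s(N)$ and solve equation $1$ for $\beta_s(1)$. Then solve equation $k$ for $\beta_s(n+k)$, for $k=2,\dots,n$ in turn. This proves (a) and (b).

For (c), the coefficients of $\beta_1$ in link $2$ come from polynomials that vanish to order $n-1\ge2$ at $v=u=1$. Those of $\beta_{n-1}$ in link $n-1$ come from polynomials that vanish to the same order at $v=u=0$. By Lemma 3, in either link the coefficients of types $\sigma\le n+k$ in each equation can be chosen freely.

Blocks with $k=1$ or $k=n$ have one equation, and the others have two. Choose the coefficients so that the equations select type $1$ when $k=1$, types $k$ and $n+k$ when $2\le k\le n-1$, and type $2n$ when $k=n$. These types are distinct and none equals $N$. The link, augmented by an equation prescribing $\beta_s(N)$, thus has full row rank in $\beta_s$ for this choice, and hence for generic $\Pi$. $\square$
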